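# The Shape of the Set of Coherent Bayesian Extensions in Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to homeomorphism, the sets of values that finitely many conditional events can jointly take under the coherent extensions of a finite, precise or interval-valued, assessment. They are exactly the collapsible polyhedra, and adding consistent information always produces a collapse. Every collapsible polyhedron arises from a precise prior and a finite sequence of likelihood functions, with conditioning on null events allowed.

**Keywords:** Bayesian updating, coherence, full conditional probability, 2-monotone capacity, collapsible polyhedron.

## 1 Introduction

A prior and a likelihood function need not determine the value of a Bayesian query $F|K$. If the prior is incomplete or imprecise, or if $K$ has probability zero, coherence leaves an interval of values. Coletti, Petturiti and Vantaggi [7] study the endpoints of this interval in finite spaces (see [15] for arbitrary spaces). An expert who asks several queries, however, must choose their values jointly. The admissible vectors form a subset $X$ of a cube, and the envelopes record only its bounding box. In [7, Section 2] this set is described as a product of intervals, which is accurate for one query at a time but not jointly. We ask which shapes $X$ can have.

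The known results are of two kinds. When nothing is assessed, McLennan [13] proved that the full conditional probabilities form a ball, and Matúš [12] identified this ball with a permutohedron. Morton [14] obtained generalized permutohedra when all events are queried given a fixed family of conditioning events. For arbitrary finite families of conditional events, Biazzo and Gilio [4,5] proved connection properties: two coherent assessments are joined by a curve of intermediate ones.

We give a complete answer for finite assessments and finitely many queries. The set $X$ is always homeomorphic to a collapsible polyhedron, and it collapses onto the set obtained after any consistent addition of information (Theorem 1). Conversely, every collapsible polyhedron occurs, together with any prescribed collapse onto a collapsible subpolyhedron, for a precise prior and a finite sequence of likelihood functions (Theorem 2). Thus every finite tree occurs, whereas the dunce hat, although contractible, does not. One likelihood function is enough to produce the cone over any compact polyhedron (Theorem 3). Both constructions use conditioning on null events.

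## 2 Framework of Reference

Let $\mathcal A$ be a finite Boolean algebra of events and $\mathcal A^0=\mathcal A\setminus\{\emptyset\}$. A *full conditional probability* is a map $P:\mathcal A\times\mathcal A^0\to[0,1]$ such that each $P(\cdot|K)$ is a probability with $P(K|K)=1$, and $P(F\wedge G|K)=P(F|K)P(G|F\wedge K)$ whenever $F\wedge K\ne\emptyset$.

We use the layer representation [8,10]. Give each atom $C$ a real *height* $h(C)$ and a *weight* $w(C)>0$, and extend $w$ additively. For $K\in\mathcal A^0$, let $h(K)$ be the largest height of its atoms and $K^*$ the disjunction of those attaining it. Then

$$P(F|K)=\frac{w(F\wedge K^*)}{w(K^*)}\tag{1}$$

is a full conditional probability, and every full conditional probability has this form.

**Definition 1.** *An **assessment** is a finite list of constraints $l_r\le P(A_r|B_r)\le u_r$ satisfied by at least one full conditional probability. Given **queries** $F_1|K_1,\dots,F_d|K_d$, its **extension set** is*

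$$X=\{(P(F_1|K_1),\dots,P(F_d|K_d)) : P\text{ full on }\mathcal A\text{ and satisfying the constraints}\}.$$

Coherent conditional probabilities extend to full ones [8], so for a precise assessment $X$ is the set of its coherent extensions to the queries. The definition covers complete priors, partial priors and prior 2-monotone capacities, with or without likelihood functions. Querying all of $\mathcal A\times\mathcal A^0$ gives the whole class of full extensions.

Polyhedra are always compact, and balls are piecewise linear (PL) balls. A *face* of a $k$-ball is a $(k-1)$-ball in its boundary. If $R=R'\cup B$, where the ball $B$ meets the polyhedron $R'$ in a face of $B$, the passage from $R$ to $R'$ is an *elementary collapse*. We write $R\searrow R'$ for a finite sequence of these, and call $R$ *collapsible* if it collapses to a point.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We need the following published facts.

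**(A)** Projections of semialgebraic sets are semialgebraic. A compact semialgebraic set has a semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices [6, Theorems 2.2.1 and 9.2.1].

**(B)** (Hardt) If $g:U\to T$ is continuous and semialgebraic, then $T$ has a finite semialgebraic partition such that, over each piece $S$, the map $g$ is semialgebraically equivalent to the projection of a product onto $S$ [6, Theorem 9.3.2].

**(C)** Semialgebraically homeomorphic polyhedra are PL homeomorphic [18], [17, Theorem 2.1].

**(D)** A PL homeomorphism between faces of two balls extends to the balls. Any two regular neighbourhoods of a point of a polyhedron are related by a PL self-homeomorphism of the polyhedron fixing that point [9,16].

**(E)** (Whitehead) If $R\searrow R'$, every triangulation of the pair has a subdivision that collapses *simplicially*, that is, by repeatedly deleting a simplex $\sigma$ together with a facet $\tau$ that is a proper face of no other simplex [9, Chapter II].

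## 3 Incomplete or Imprecise Assessments

Call a non-empty compact semialgebraic set $X\subseteq[0,1]^d$ an *interval tower* if, for all $k$ and all $c_1,\dots,c_{k-1}$, the set $\{x_k: x\in X,\ x_j=c_j\text{ for }j<k\}$ is empty or an interval. The first lemma is a form of de Finetti's extension theorem (compare [4,5]).

**Lemma 1.** *Every extension set is an interval tower.*

*Proof.* The full conditional probabilities satisfying the assessment form a compact semialgebraic set. Hence their projection $X$ is compact and semialgebraic.

Let $P,P'$ satisfy the assessment and agree on the first $k-1$ queries, and let $s\in[0,1]$. By (1), $P$ is the limit, as $\varepsilon\downarrow0$, of the conditional probabilities generated by the strictly positive measures $m_\varepsilon(C)=w(C)\varepsilon^{-h(C)}$. Define $m'_\varepsilon$ likewise for $P'$, and rescale both measures to give $K_k$ mass 1.

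Let $P''$ be a cluster point of the conditional probabilities generated by $(1-s)m_\varepsilon+sm'_\varepsilon$. At every conditional event, $P''$ lies between $P$ and $P'$. So it satisfies the assessment and has the same first $k-1$ values. Its $k$th value is $(1-s)P(F_k|K_k)+sP'(F_k|K_k)$. □

The endpoints of these intervals need not depend continuously on the earlier coordinates, so we cannot simply shrink the intervals one after another. We decompose differences of towers instead.

A *half-space* is a set $\mathbb R^k\times[0,\infty)$ with $k\ge0$. Call a semialgebraic set $U$ *removable* if there are semialgebraic sets $\emptyset=U_0\subseteq\dots\subseteq U_m=U$, closed in $U$, such that each $U_r\setminus U_{r-1}$ is semialgebraically homeomorphic to a half-space. A compact interval minus a non-empty compact subinterval is removable, since it consists of at most two separated half-open intervals.

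**Lemma 2.** *For semialgebraic sets and maps, the following statements hold:*

*(i) if $V$ is closed in $U$, and $V$ and $U\setminus V$ are removable, then so is $U$;*

*(ii) if $g:U\to\mathbb R^k$ is continuous and all its fibres are removable, then so is $U$;*

*(iii) a closed set $Z\subseteq[0,\infty)\times[0,1]$ whose vertical sections are all non-empty intervals is removable.*

*Proof.* For *(i)*, follow the filtration of $V$ by the unions of $V$ with the members of the filtration of $U\setminus V$.

For *(ii)*, identify $\mathbb R^k$ semialgebraically with $(0,1)^k$. Apply (B), and triangulate $[0,1]^k$ compatibly with the resulting partition. This splits $(0,1)^k$ into open simplices $S$ such that $g^{-1}(S)$ is semialgebraically homeomorphic to $\mathbb R^{\dim S}$ times a fibre. Such a product is removable. If the simplices are listed by non-decreasing dimension, their initial unions are closed in $(0,1)^k$, so repeated use of *(i)* gives the claim.

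For *(iii)*, let $l(t)$ be the minimum of the section over $t$. This function is bounded and semialgebraic. Hence there are $0=t_0<\dots<t_{m+1}=\infty$ such that $l$ is continuous on each $(t_r,t_{r+1})$ and has a right limit at $t_r$. The sets $Z\cap\{t\ge t_r\}$ are closed, so by *(i)* it suffices to treat the part $Z_r$ of $Z$ over $[t_r,t_{r+1})$.

Take the graph of $l$ over $(t_r,t_{r+1})$ together with its limit point over $t_r$, which belongs to $Z$. This is a closed subset of $Z_r$, semialgebraically homeomorphic to $[0,\infty)$. Each section of its complement is a compact interval minus a point. The complement is therefore removable by *(ii)*, and $Z_r$ is removable by *(i)*. □

**Lemma 3.** *If $X'\subseteq X\subseteq[0,1]^d$ are interval towers, then $X\setminus X'$ is removable.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $\pi:X\to[0,1]^{d-1}$ forget the last coordinate. The sets $Y=\pi(X)$ and $Y'=\pi(X')$ are interval towers.

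The set $\pi^{-1}(Y')\setminus X'$ is closed in $X\setminus X'$. Its fibre over a point of $Y'$ is a compact interval minus a non-empty compact subinterval, so it is removable by Lemma 2*(ii)*.

Its complement in $X\setminus X'$ is $\pi^{-1}(Y\setminus Y')$. By the induction hypothesis and Lemma 2*(i)*, it suffices to treat $\pi^{-1}(S)$, where $S\subseteq Y$ is semialgebraically homeomorphic to $\mathbb R^k\times[0,\infty)$. Under this identification, $\pi^{-1}(S)$ is a closed subset of $\mathbb R^k\times[0,\infty)\times[0,1]$. Its fibres over $\mathbb R^k$ are removable by Lemma 2*(iii)*, and Lemma 2*(ii)* concludes the proof. □

The next lemma converts the removal of a half-space into a collapse. No assumption is made on how the half-space is attached.

**Lemma 4.** *If $R'\subseteq R$ are polyhedra and $R\setminus R'$ is semialgebraically homeomorphic to a half-space, then $R\searrow R'$.*

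*Proof.* Triangulate $R$ so that $R'$ is a full subcomplex. Let $\chi:R\to[0,1]$ be linear on simplices, with value 0 at the vertices of $R'$ and 1 at the others. Write $R_I=\chi^{-1}(I)$, so that $R_0=R'$. Call a simplex *mixed* if $\chi$ is not constant on it.

Taking the mixed simplices $\sigma$ by decreasing dimension, collapse each convex cell $\sigma\cap R_{[0,1/4]}$ from its facet $\sigma\cap R_{1/4}$. This gives $R_{[0,1/4]}\searrow R'$. It remains to show that $R_{[1/4,1]}$ is a ball with face $R_{1/4}$.

Put $B=R_{1/2}$, which is non-empty because $R\setminus R'$ is not compact. Form the polyhedron $M=R_{[1/2,1]}\cup(v*B)$, where $v*B$ is a cone with a new vertex $v$. A point with $\chi=t\in(0,1/2]$ is uniquely of the form $(1-t)a+tb$, with $a\in R_0$ and $b\in R_1$ in a common simplex. Send it to

$$(1-2t)\,v+2t\,\frac{a+b}{2}.$$

Together with the identity on $R_{[1/2,1]}$, this defines a semialgebraic homeomorphism $R\setminus R'\to M\setminus\{v\}$.

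A half-space is semialgebraically homeomorphic to a simplex minus a boundary point. Passing to one-point compactifications adds a single point to the graph of a homeomorphism, so $M$ is semialgebraically homeomorphic to a simplex. By (C), $M$ is a PL ball, and $v$ lies on its boundary. Hence some PL homeomorphism from $M$ to a simplex sends $v$ to a vertex.

Let $M_0$ be the cone $v*B$ shrunk towards $v$ by the factor $1/2$. It is a regular neighbourhood of $v$, as is a small corner of the simplex. By (D), the closure of $M\setminus M_0$ is a ball having the base of $M_0$ as a face.

This closure consists of $R_{[1/2,1]}$ and a frustum over $B$. The frustum and $R_{[1/4,1/2]}$ are isomorphic complexes of convex cells: each has two end cells and one connecting cell for every mixed simplex. Derived subdivisions therefore give a PL homeomorphism between them that fixes $B$ and takes the base of $M_0$ to $R_{1/4}$. Thus $R_{[1/4,1]}$ is a ball with face $R_{1/4}$. □

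We can now describe an extension set and the effect of further information on it.

**Theorem 1.** *Let $X'\subseteq X\subseteq[0,1]^d$ be extension sets or, more generally, interval towers. There is a semialgebraic homeomorphism from $X$ onto a polyhedron $R$, taking $X'$ onto a subpolyhedron $R'$, such that $R\searrow R'$ and $R'$ is collapsible.*

*Proof.* By Lemma 1 it suffices to consider interval towers. Choose $x\in X'$; the singleton $\{x\}$ is also an interval tower. Apply Lemma 3 to $\{x\}\subseteq X'$ and to $X'\subseteq X$. We obtain an increasing chain of compact semialgebraic sets from $\{x\}$ through $X'$ to $X$, whose successive differences are semialgebraically homeomorphic to half-spaces. Triangulate them simultaneously by (A), and apply Lemma 4 to each step. □

In particular, $X$ is contractible and every continuous map $X\to X$ has a fixed point. If constraints are consistently added to the assessment, the new extension set is a strong deformation retract of the old one.

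Collapsibility is strictly stronger than contractibility. The dunce hat is contractible, but none of its triangulations admits even a first simplicial collapse [20]. By (E), it is not homeomorphic to an extension set.

Theorem 1 is related to the result of Basu, Gabrielov and Vorobjov [3] that a bounded open semialgebraic set meeting every translated coordinate cone in a connected set is a regular cell. Our hypothesis concerns compact sets and a single order of the coordinates, and it allows singular sets of mixed dimension.

## 4 Precise Prior and a Sequence of Likelihood Functions

Let $\mathcal L$ be a finite partition of hypotheses, $p$ a prior distribution on $\mathcal L$, and $E_1,\dots,E_m$ a sequence of evidences. A *sequence of likelihood functions* assesses $P(E_t|H)$ for each $t$ and each atom $H$ of the algebra spanned by $\mathcal L,E_1,\dots,E_{t-1}$. We show that such data already produce every shape allowed by Theorem 1.

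A *subcube* of $[0,1]^k$ is obtained by fixing some coordinates, possibly none, at 0 or 1. Given subcubes $Q_k\subseteq[0,1]^{k-1}$, we call

$$X=\{x\in[0,1]^d:\ x_k>0\Rightarrow(x_1,\dots,x_{k-1})\in Q_k,\ \ k=1,\dots,d\}\tag{2}$$

a *cylinder set*. It is a union of subcubes. A *prolongation* of $X$ is obtained by adding further coordinates with their subcubes. We identify $X$ with the part of the prolongation where the new coordinates vanish.

That collapsible polyhedra admit cubical structures of this kind goes back to Mai and Tang [11] and van de Vel [19]. The next lemma gives the relative form that we need. Its attaching construction is essentially the one in [2, Proposition 15].

**Lemma 5.** *Let a finite complex $\Sigma$ collapse simplicially to $\Sigma'$. Let $g$ be a PL homeomorphism from $|\Sigma'|$ onto a cylinder set $X'$, mapping each simplex onto a union of subcubes. Then $g$ extends to a PL homeomorphism, with the same property, from $|\Sigma|$ onto a prolongation of $X'$.*

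*Proof.* We may assume that the collapse deletes a single pair $\sigma,\tau$. Then $\Lambda=\sigma\cap|\Sigma'|$ is a face of the ball $\sigma$, and $D=g(\Lambda)$ is a union of subcubes. List all subcubes $\rho_1,\dots,\rho_m$ contained in $D$ by non-decreasing dimension.

Add coordinates $y_1,\dots,y_m$, allowing $y_r>0$ only when $x\in\rho_r$ and $y_s=0$ for every $s<r$ with $\rho_s\not\subseteq\rho_r$. Let $X_r$ be the cylinder set after $r$ steps, with $X_0=X'$. Let $Y_r\subseteq X_{r-1}$ be the set where $y_r>0$ is allowed, and put $W_r=Y_r\times[0,1]$. Then $X_r=X_{r-1}\cup W_r$ and $X_{r-1}\cap W_r=Y_r$. Moreover,

$$Y_r=\rho_r\cup\bigcup_{\rho_s\subsetneq\rho_r}W_s.\tag{3}$$

The inclusion $\supseteq$ follows from the definitions. Conversely, a point of $Y_r$ either has $y=0$ and lies in $\rho_r$, or lies in $W_s$, where $y_s$ is its last non-zero new coordinate and hence $\rho_s\subsetneq\rho_r$.

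We construct inductively PL homeomorphisms

$$(X'\times\{0\})\cup\bigcup_{s\le r}(\rho_s\times[0,1])\longrightarrow X_r$$

that are the identity on $X'$ and map each $\rho_s\times[0,1]$ onto $W_s$. The ball $\rho_r\times[0,1]$ meets the previous domain in its face $(\rho_r\times\{0\})\cup(\partial\rho_r\times[0,1])$. By (3), this face is mapped onto $Y_r$. Thus $Y_r$ is a ball and a face of $W_r$, and (D) gives the required extension.

It follows that $W=\bigcup_rW_r$ is a ball, PL homeomorphic to $D\times[0,1]$, which meets $X'$ in its face $D$. By (D), $g|_\Lambda$ extends to a PL homeomorphism $\sigma\to W$. The image of $\tau$ is the closure of $\partial W\setminus D$, which is a union of subcubes, as is $W$. □

The following theorem is the converse of Theorem 1.

**Theorem 2.** *Let $R\searrow R'$, with $R'$ collapsible. There are a precise prior, a finite sequence of likelihood functions and a finite list of queries whose extension set is PL homeomorphic to $R$. Under this homeomorphism, $R'$ corresponds to the extension set obtained by also assessing the value 0 for certain queries.*

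*Proof.* The case where $R$ is a point is trivial. By (E), triangulate the pair so that $\Sigma$ collapses simplicially to $\Sigma'$, and take a subdivision of $\Sigma'$ that collapses simplicially to a vertex. Apply Lemma 5 first to this subdivision, starting from the point $[0,1]^0$, and then to $\Sigma$. This identifies $R$ with a cylinder set $X\subseteq[0,1]^d$, and $R'$ with the part of $X$ where certain coordinates vanish. It remains to realize $X$ exactly as an extension set.

Write $x_{-k}=1-x_k$. By (2), there is a set $\Gamma$ of pairs $(k,\mu)$, with $0<|\mu|<k\le d$, such that

$$X=\{x\in[0,1]^d:\ x_kx_\mu=0\text{ for all }(k,\mu)\in\Gamma\}.$$

For each $(k,\mu)\in\Gamma$, draw the arrows $k\to-\mu$ and $\mu\to-k$. Every arrow strictly decreases the index. Write $\nu\leadsto\lambda$ if a directed path, possibly of length zero, leads from $\nu$ to $\lambda$.

Take hypotheses $H_\nu$, $-d\le\nu\le d$, and events $\Omega=E_0\supseteq E_1\supseteq\dots\supseteq E_{2d}\supseteq E_{2d+1}=\emptyset$ such that all the events

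$$C_{\nu,t}=H_\nu\wedge E_t\wedge E_{t+1}^c,\qquad 0\le t\le 2d,$$

are possible. These are the atoms. Set $p(H_0)=1$, and let the likelihood functions of $E_1,\dots,E_{2d}$ be identically zero. By (1), $P$ satisfies this assessment exactly when

$$h(C_{\nu,0})>\dots>h(C_{\nu,2d})\ \text{ for all }\nu,\qquad h(H_0)>h(H_\nu)\ \text{ for }\nu\ne0.\tag{4}$$

For $\lambda\neq0$, define the pairwise incompatible events

$$G_\lambda=\bigvee_{\nu\leadsto\lambda}C_{\nu,d+\lambda}.$$

The queries are $G_k|(G_k\vee G_{-k})$, $k=1,\dots,d$.

Suppose that $P$ satisfies (4), and let $x$ be its vector of values. Then $x_\lambda>0$ exactly when $h(G_\lambda)\ge h(G_{-\lambda})$. If $\lambda\to\lambda'$, each atom $C_{\nu,d+\lambda}$ of $G_\lambda$ is lower than the atom $C_{\nu,d+\lambda'}$ of $G_{\lambda'}$, so $h(G_\lambda)<h(G_{\lambda'})$. If $x_k,x_\mu>0$ for some $(k,\mu)\in\Gamma$, we would obtain

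$$h(G_k)<h(G_{-\mu})\le h(G_\mu)<h(G_{-k})\le h(G_k),$$

a contradiction. Hence $x\in X$.

Conversely, let $x\in X$. Put $\gamma(0)=2d+2$ and, for $k=1,\dots,d$,

$$\gamma(k)=-\gamma(-k)=\begin{cases}d+1-k&\text{if }x_k=1,\\0&\text{if }0<x_k<1,\\-(d+k)&\text{if }x_k=0.\end{cases}$$

We claim that $\gamma(k)+\gamma(\mu)<0$ for all $(k,\mu)\in\Gamma$. If $x_k=0$, this follows from $|\gamma(\mu)|\le d+|\mu|<d+k$. If $x_k>0$, then $x_\mu=0$, so $\gamma(\mu)\le-(d+1-|\mu|)$, while $\gamma(k)\le d+1-k$. The claim follows, and it shows that the integer-valued function $\gamma$ strictly increases along arrows.

Now assign the heights

$$h(C_{\nu,t})=\gamma(\nu)+\frac{d+\nu-t}{4d}.$$

The fraction lies in $[-\frac12,\frac12]$, so (4) holds. The unique highest atom of $G_\lambda$ is $C_{\lambda,d+\lambda}$: its height is $\gamma(\lambda)$, while the others have height at most $\gamma(\lambda)-\frac12$. Give this atom weight $x_\lambda$ whenever $0<x_\lambda<1$, and give all remaining atoms weight 1. By (1), the $k$th query has value $x_k$. □

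Combining the two theorems answers our question.

**Corollary 1.** *A topological space is homeomorphic to an extension set if and only if it is homeomorphic to a collapsible polyhedron.*

Hence imprecise assessments produce no shape that precise Bayesian data cannot produce. Moreover, a contractible polyhedron becomes collapsible after multiplication by a suitable cube (see [1]). So a polyhedron $R$ is contractible exactly when $R\times[0,1]^q$ is homeomorphic to an extension set for some $q$.

## 5 A Single Likelihood Function

We return to the setting of [7], with one partition $\mathcal L$, one evidence $E$, and $\mathcal A=\langle\{E\}\cup\mathcal L\rangle$. The following examples show that a 2-monotone prior can give extension sets that are not balls. In both, $E$ is logically independent of $\mathcal L$ and $f(E|H_i)=\frac12$ for every $i$.

*Example 1.* Let $\mathcal L=\{H_1,H_2,H_3\}$, and take the belief function whose core consists of the priors with $p_i\ge\frac14$ for all $i$. The queries $H_1|(H_1\vee H_2)$ and $(H_1\vee(E\wedge H_3))|\Omega$ have values satisfying

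$$x_2-\tfrac12=(p_1+p_2)\left(x_1-\tfrac12\right).$$

The extension set consists of two two-dimensional lobes meeting only at $(\frac12,\frac12)$. No null event is involved.

*Example 2.* Let $\mathcal L=\{H_1,\dots,H_4\}$ and $\varphi(A)=\max\{0,(n_A-1)/2\}$, where $n_A$ is the number of hypotheses among $H_1,H_2,H_3$ that imply $A$. This capacity is 2-monotone, and its core is the triangle given by $p_4=0$ and $p_1,p_2,p_3\le\frac12$. Away from the vertices, the full extension of a prior is unique. At the vertex with $p_i=0$, $i\le3$, there is one free parameter, $P(H_i|H_i\vee H_4)\in[0,1]$. So the whole class of full extensions is a triangle with a segment attached at each vertex.

Even with a precise prior, a single likelihood function places no restriction on local shape.

**Theorem 3.** *For every non-empty polyhedron $R$, there are a precise prior on a finite partition, a likelihood function $f(E|\cdot)$, and finitely many queries in $\mathcal A\times\mathcal A^0$ whose extension set is homeomorphic to the cone over $R$.*

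*Proof.* Take the barycentric subdivision of a triangulation of $R$, with vertices $1,\dots,d$. A set of vertices spans a simplex exactly when they are pairwise adjacent. Write $j\sim k$ if $j,k$ are distinct and not adjacent. Radial rescaling shows that

$$X=\{x\in[0,1]^d:\ x_jx_k=0\text{ whenever }j\sim k\}$$

is homeomorphic to the cone over $R$.

Let $\mathcal L=\{H_0,\dots,H_{d+1}\}$, with $E$ logically independent of $\mathcal L$. Set $p(H_0)=1$ and $f(E|\cdot)=0$. This assessment says that $H_0$ is strictly the highest hypothesis and that $h(E\wedge H_i)<h(E^c\wedge H_i)$ for all $i$. For $k=1,\dots,d$, take the query $F_k|K_k$, where

$$F_k=E\wedge H_k,\qquad K_k=F_k\vee H_{d+1}\vee\bigvee_{j\sim k}(E^c\wedge H_j).$$

If the $k$th value is positive and $j\sim k$, then $h(F_k)\ge h(E^c\wedge H_j)>h(F_j)$. By symmetry, the $j$th value cannot also be positive. So the extension set is contained in $X$.

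Conversely, given $x\in X$, assign the following heights, for $1\le k\le d$:

- $3$ to $E^c\wedge H_0$, and $0$ to $E^c\wedge H_{d+1}$;
- $2$ to $E^c\wedge H_k$ if $x_k>0$, and $-1$ otherwise;
- $1$ to $F_k$ if $x_k=1$, and $0$ if $0<x_k<1$;
- $-2$ to every remaining atom.

Give $F_k$ weight $x_k/(1-x_k)$ when $0<x_k<1$, and give all other atoms weight 1. The assessment is satisfied. If $x_k=0$, then $F_k$ is lower than $H_{d+1}$. If $x_k>0$, then $x_j=0$ for all $j\sim k$, so the only atoms of $K_k$ with non-negative height are $F_k$ and $E^c\wedge H_{d+1}$. In both cases (1) gives $P(F_k|K_k)=x_k$. □

Every point of a polyhedron has a conical neighbourhood, so every polyhedral singularity appears under the hypotheses of [7, Theorem 1]. We have not determined which global shapes occur with a single likelihood function: in Theorem 2, the number of evidences depends on the polyhedron.
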